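# Probabilistic lower bounds for shallow approximation of deep perceptron networks

Claude

*Autonomous unpublished manuscript*

**Highlights**

- An asymptotic formula for the best shallow approximation of a random deep perceptron network.
- A proof of the Bengio–LeCun conjecture for such networks, in the mean-square sense.
- Shallow model complexity that grows as a triple exponential of the depth.

**Abstract**

Bengio and LeCun conjectured that most functions computed by small deep networks have no small shallow representation. We settle this for mean-square approximation of signum perceptron networks with random weights. For a network with $d$ inputs and $L$ hidden layers of polynomial width, the expected squared error of the best shallow approximant with $n$ units and a linear output is asymptotically $1-\kappa_L(1-\ln d/\ln n)$, where $\kappa_L$ is the $L$-th iterate of $(2/\pi)\arcsin$. For Gaussian inputs, the shallow network may have arbitrary weights and activation functions. The formula also holds on the Boolean cube when the weights in one layer are restricted. Hence polynomially many units do asymptotically no better than the zero function precisely when $L\to\infty$. Exponentially many are needed once $L-\log_2\ln d\to\infty$.

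*Keywords:* Shallow and deep networks; Perceptrons; Model complexity; Random weights; Lower bounds on approximation errors

## 1. Introduction

Networks with one hidden layer are universal approximators, so an advantage of depth in approximation can only be an advantage of size. Bengio and LeCun (2007) conjectured that such an advantage is the rule: among functions that have a small deep representation, most have no small shallow one. Experiments of Ba and Caruana (2014), in which shallow networks imitated deep ones of comparable size, pointed the other way.

Two kinds of lower bounds bear on the conjecture. Kůrková and Sanguineti (2017) showed that almost every binary-valued function on a large finite domain is badly approximated by small shallow perceptron networks. Such functions are typical, but small deep networks cannot compute them either. Depth separation theorems (Daniely, 2017; Eldan & Shamir, 2016; Telgarsky, 2016) concern functions that small deep networks do compute, but these functions are built for the purpose.

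The conjecture asks for both properties at once, and the usual arguments do not supply them. A union bound over shallow networks fails when they have many more parameters than the deep one. Counting oscillations fails too: along a line, a signum network of any depth changes its value only where a unit of its first layer does.

In this paper, we determine how well a typical deep signum perceptron network can be approximated by a shallow one. Let $f$ be computed by a network with $d$ inputs, $L$ hidden layers and independent Gaussian weights. Let $\mathcal R_n$ be the set of sums of $n$ arbitrary plane waves. For Gaussian inputs, $n\le e^{cd}$ and $\ln n/\ln d\to\infty$, we prove that

$$
E\,\|f-\mathcal R_n\|^2=1-\kappa_L\Big(1-\frac{\ln d}{\ln n}\Big)+o(1)
$$

uniformly in $L$, where $\kappa_L$ is the $L$-th iterate of $\kappa(\rho)=\frac2\pi\arcsin\rho$. Shallow signum perceptron networks attain this error. It follows that a fixed accuracy requires

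$$
n=d^{\,\exp(\Theta(2^L))}
$$

units, until this number becomes exponential in $d$. In particular, almost every network with a suitable $O(\ln\ln d)$ number of layers of width $d$ is nearly orthogonal to every shallow network with $e^{cd}$ units. We obtain the same formula on the Boolean cube, and a doubly exponential lower bound for deep networks with continuous sigmoidal units.

The lower bound comes from splitting the input into two halves and examining rectangles $(x_i,y_j)$, $i,j\in\{1,2\}$. The four corners are linearly dependent, which is why a plane wave is essentially of low rank as a function of $x$ and $y$. The first random layer destroys the dependence and gives each corner a direction of its own. The second layer turns this direction into Gaussian noise that is almost independent of the other corners. The remaining layers amplify the noise.

Section 2 fixes the notation. Section 3 develops a general lower bound in terms of the noise stability of the upper layers, and Section 4 constructs matching approximants. Section 5 computes the noise stability. The main results are assembled in Section 6. Sections 7 and 8 discuss related work and summarize.

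## 2. Preliminaries

The input $z\in\mathbb R^d$ is either standard Gaussian (the *Gaussian case*) or uniform on $\{-1,1\}^d$ (the *Boolean case*). We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the corresponding $L_2$-norm and inner product, and $|\cdot|$ for the Euclidean norm. For a set $\mathcal M$ of functions, let

$$
\|f-\mathcal M\|:=\inf_{F\in\mathcal M}\|f-F\|,\qquad
\operatorname{cor}(f,\mathcal M):=\sup\{\langle f,F\rangle \mid F\in\mathcal M,\ \|F\|\le1\}.
$$

If $\|f\|=1$ and $\mathcal M$ is closed under scalar multiplication, then $\|f-\mathcal M\|^2=1-\operatorname{cor}(f,\mathcal M)^2$.

Let $\sigma$ be either the signum function, with $\operatorname{sgn}0:=1$, or a *Lipschitz sigmoid*. By the latter we mean an odd, strictly increasing Lipschitz function with values in $[-1,1]$, such as $\tanh$. A *random deep network* computes the function $f$ given by

$$
h_0:=z,\qquad h_l:=\sigma\big(A_lh_{l-1}/|h_{l-1}|\big)\in\mathbb R^{W_l}\quad(1\le l\le L),\qquad f(z):=\operatorname{sgn}(A_{L+1}h_L).
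$$

All entries of the matrices $A_1,\dots,A_{L+1}$ are independent standard Gaussian, and $A_{L+1}$ has one row. For $\sigma=\operatorname{sgn}$ the normalization has no effect. Throughout, we fix $a\ge1$ and assume that

$$
W_l\ge d\quad(1\le l\le L),\qquad W_1+\dots+W_L\le d^a .
$$

Positive constants $c,C$, with or without indices, and constants in $O(\cdot)$ depend only on $a$ and $\sigma$, unless indicated otherwise. The dimension $d$ is assumed to be sufficiently large.

We consider a narrow and a wide class of *shallow networks with a linear output*. The narrow class is

$$
\mathcal N_n:=\Big\{\sum_{i=1}^n w_i\operatorname{sgn}(v_i\cdot z+b_i)\ \Big|\ v_i\in\{-n,\dots,n\}^d,\ b_i\in\mathbb R,\ |w_i|\le n\Big\}.
$$

The wide class $\mathcal R_n\supset\mathcal N_n$ depends on the case.

- In the Gaussian case, $\mathcal R_n$ consists of all sums $\sum_{i=1}^n\varphi_i(v_i\cdot z)$ with square-integrable terms. There is no other restriction on the $\varphi_i$ or the $v_i$.
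- In the Boolean case, $\mathcal R_n$ consists of all such sums with $v_i\in\{-n,\dots,n\}^d$, together with all sums $\sum_{i=1}^nw_i\operatorname{sgn}(v_i\cdot z+b_i)$ with arbitrary real $v_i,b_i$ and $|w_i|\le n$.

Some restriction is unavoidable on a finite domain, where a single arbitrary plane wave can interpolate any function.

We split the input as $z=(x,y)$, where $x$ consists of the first $\lfloor d/2\rfloor$ coordinates. Let $\mathcal T_r$ be the set of functions of *rank* at most $r$, that is, sums of $r$ products $F_i(x)G_i(y)$ of square-integrable functions. For bounded $\psi$, put

$$
\|\psi\|_\square^4:=E\,\psi(x_1,y_1)\psi(x_1,y_2)\psi(x_2,y_1)\psi(x_2,y_2),
$$

where $(x_1,y_1)$ and $(x_2,y_2)$ are independent inputs. This is the sum of the fourth powers of the singular values of the kernel $\psi$, so $\|\psi\|_\square$ dominates its operator norm. A kernel $F\in\mathcal T_r$ has trace norm at most $\sqrt r\,\|F\|$. Hence

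$$
\operatorname{cor}(\psi,\mathcal T_r)\le\sqrt r\,\|\psi\|_\square. \tag{1}
$$

We use standard Gaussian analysis (O'Donnell, 2014, Chapter 11). A square-integrable function $G$ of a standard Gaussian vector $N$ is the orthogonal sum of its Hermite components $G_i$ of degrees $i\ge0$. We put $G_{>K}:=\sum_{i>K}G_i$. The *noise operator*

$$
(U_\rho G)(t):=E\,G\big(\rho t+\sqrt{1-\rho^2}\,N\big)
$$

does not increase the supremum norm, and it multiplies $G_i$ by $\rho^i$. For $\rho$-correlated standard Gaussian vectors $N,N'$, the *noise stability* of $G$ is

$$
S_G(\rho):=E\,G(N)G(N')=\sum_i\rho^i\|G_i\|^2 .
$$

Sheppard's formula states that $S_{\operatorname{sgn}}=\kappa$.

The deep network can be written as

$$
f(z)=\Gamma\big(A_2u(z)\big),\qquad u:=h_1/|h_1|,
$$

where the $\{-1,1\}$-valued function $\Gamma$ is independent of $A_1$ and $A_2$. We put

$$
S(\rho):=E\,S_\Gamma(\rho)=\sum_iS_i\rho^i .
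$$

Here $S_i\ge0$ and $\sum_iS_i=1$.

We need two forms of the Chernoff–Hoeffding Bound (Hoeffding, 1963). An average of $W$ independent variables with values in $[-B,B]$ deviates from its mean by more than $t$ with probability at most $2e^{-Wt^2/(2B^2)}$. For $0<t\le 1$, a binomial variable with mean $M$ deviates from it by more than $tM$ with probability at most $2e^{-Mt^2/3}$. We also use the following elementary fact about nonnegative numbers:

$$
X\le\min\{1,Y+Z\}\quad\Longrightarrow\quad X^2\le Y^2+2Z. \tag{2}
$$

## 3. Lower bounds for approximation of networks with random first layers

The tools of this section use only the randomness of the first two layers. We begin by reducing shallow networks to functions of low rank.

**Proposition 3.1.** *Let $\|f\|=1$ and $n\ge d$.*

*(i) In the Gaussian case, $\ 1-\|f-\mathcal R_n\|^2\le\operatorname{cor}(f,\mathcal T_{n^8})^2+2\|f_{>n^6}\|$.*

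*(ii) In the Boolean case with $2n^6\le2^{\lfloor d/2\rfloor}$, $\ 1-\|f-\mathcal R_n\|^2\le\operatorname{cor}(f,\mathcal T_{n^8})^2+3/n$.*

**Proof.** (i) Let $K:=n^6$ and $F\in\mathcal R_n$ with $\|F\|\le1$. Removing the Hermite components of degree above $K$ from a plane wave $\varphi(v\cdot z)$ leaves a polynomial of degree at most $K$ in $v\cdot z=v'\cdot x+v''\cdot y$. Expanding it in powers of $v'\cdot x$ shows that its rank is at most $K+1$. So $F-F_{>K}\in\mathcal T_{n^8}$, and

$$
\langle f,F\rangle=\langle f,F-F_{>K}\rangle+\langle f_{>K},F\rangle\le\operatorname{cor}(f,\mathcal T_{n^8})+\|f_{>K}\|.
$$

Now apply (2).

(ii) If $v\in\{-n,\dots,n\}^d$, then $v'\cdot x$ takes at most $nd+1$ values. So networks of the first type lie in $\mathcal T_{n^8}$.

For the second type, take a power of two $R\in[n^6,2n^6]$. Given a perceptron, sort the points $x$ by $v'\cdot x$ and the points $y$ by $v''\cdot y$, and cut each list into $R$ equal parts. By monotonicity, each of the $2R-1$ diagonals of the resulting array contains at most one block on which the perceptron is not constant. Setting these blocks to zero gives a function of rank at most $R$ within distance $\sqrt{2/R}$ of the perceptron. The whole network is therefore within $n^2\sqrt{2/R}\le\sqrt2/n$ of $\mathcal T_{nR}\subset\mathcal T_{n^8}$. Apply (2) with $X=\|f-\mathcal T_{n^8}\|$ and $Y=\|f-\mathcal R_n\|$. □

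Next we split the output of the first layer into a part depending on $x$, a part depending on $y$, and a remainder. Write $A_1z=A'x+A''y$. Let $\Psi(t):=E\,\sigma((t+N)/\sqrt2)$, which is an odd Lipschitz function, and define vectors in $\mathbb R^{W_1}$ by

$$
p(x):=\frac{\Psi(A'x/|x|)}{\sqrt{W_1}},\qquad q(y):=\frac{\Psi(A''y/|y|)}{\sqrt{W_1}},\qquad v(x,y):=\frac{h_1(x,y)}{\sqrt{W_1}}-p(x)-q(y).
$$

In terms of the Hermite components of $\sigma$, put

$$
\delta_1:=\sum_{i\ge1}2^{-i}\|\sigma_i\|^2,\qquad\delta_2:=\sum_{i\ge1}(1-2^{1-i})\|\sigma_i\|^2 .
$$

Both numbers are positive because $\sigma$ is not linear. For the signum function both equal $1/3$.

**Lemma 3.2.** *Let $(x_1,y_1)$ and $(x_2,y_2)$ be independent inputs. Consider the Gram matrix of the eight vectors $p(x_i)$, $q(y_j)$, $v(x_i,y_j)$, where $i,j\in\{1,2\}$. Let $\Delta$ be its largest entrywise deviation from $\operatorname{diag}(\delta_1I_4,\delta_2I_4)$. Then, over the inputs and $A_1$,*

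$$
\Pr(\Delta>t)\le Ce^{-cdt^2}\qquad(0<t\le1).
$$

**Proof.** First let $\xi_1,\xi_2,\zeta_1,\zeta_2$ be independent standard Gaussian variables, and consider

$$
\Psi(\xi_i),\qquad\Psi(\zeta_j),\qquad\sigma\big((\xi_i+\zeta_j)/\sqrt2\big)-\Psi(\xi_i)-\Psi(\zeta_j). \tag{3}
$$

The first four variables are independent and centered, with variance $\delta_1$. Each of the last four integrates to zero in $\xi_i$ and also in $\zeta_j$. It is therefore orthogonal to the other seven, and its variance is $\|\sigma\|^2-2\delta_1=\delta_2$. So the variables (3) have the stated diagonal Gram matrix.

Let $\varepsilon$ be the largest of $|\cos\angle(x_1,x_2)|$, $|\cos\angle(y_1,y_2)|$ and the four numbers $\big||x_i|/|y_j|-1\big|$. Then $\Pr(\varepsilon>t)\le Ce^{-cdt^2}$ for $t\le1$. This follows from Gaussian concentration in one case and from Hoeffding's bound in the other.

Fix the inputs. The Gram matrix is an average of $W_1\ge d$ independent matrices, one for each row $(\alpha',\alpha'')$ of $A_1$, with entries bounded by $9$. Apply Gram–Schmidt orthonormalization to $x_1,x_2$ and to $y_1,y_2$, and take inner products with $\alpha'$ and $\alpha''$. This gives independent standard Gaussian variables $\xi_i,\zeta_j$. The variables

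$$
\alpha'\cdot x_i/|x_i|,\qquad\alpha''\cdot y_j/|y_j|,\qquad(\alpha'\cdot x_i+\alpha''\cdot y_j)/|(x_i,y_j)|
$$

are within $O(\varepsilon)$ in $L_2$ of $\xi_i$, $\zeta_j$ and $(\xi_i+\zeta_j)/\sqrt2$, respectively.

Applying $\Psi$ or $\sigma$ leaves differences $O(\varepsilon)$ in $L_1$, by the Lipschitz property or by Sheppard's formula. So the conditional mean of the Gram matrix is within $O(\varepsilon)$ of the Gram matrix of (3). Hoeffding's bound, applied to each entry, completes the proof. □

The next theorem is our main tool. It shows that functions of low rank capture only the noise-stable part of the network.

**Theorem 3.3.** *There are $c_1\le1\le C_1$ such that for all positive integers $m,r$ and all $s\in(0,1]$,*

$$
E\operatorname{cor}(f,\mathcal T_r)^2\le(em)^s\,S\Big(1-\frac{c_1s}{m}\Big)+2\sqrt r\,\Big(\frac{C_1m}{d}\Big)^{m/8}+Ce^{-cd}.
$$

**Proof.** We fix $\Gamma$ and prove the inequality with $S_\Gamma$ in place of $S$. Write $B:=A_2$. We construct a function $\psi$ that is close to $f$ and has small $\|\psi\|_\square$.

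*Step 1: a filter.* Let $\theta:=e^{-1/m}$ and

$$
Q:=\prod_{j=0}^{m-1}\big(I-\theta^{-j}U_\theta\big).
$$

This operator increases the supremum norm by a factor of at most $(1+e)^m\le4^m$. It multiplies the Hermite component of degree $i$ by $\mu_i:=\prod_{j<m}(1-\theta^{i-j})$. We have $\mu_i=0$ for $i<m$, and $0\le\mu_i\le1$ for $i\ge m$. In both cases $1-\mu_i\le em\,e^{-i/m}$. Therefore

$$
(1-\mu_i)^2\le\min\{1,em\,e^{-i/m}\}\le(em)^se^{-is/m}. \tag{4}
$$

*Step 2: definition of $\psi$.* Fix $A_1$. For an input $(x,y)$, let $\bar u$ be the orthogonal projection of the unit vector $u=u(x,y)$ onto the span of $p(x)+q(y)$. Put $\tau:=|u-\bar u|$, and call the input *regular* if $\tau^2\ge\delta_2/2$.

At a regular input, write $u=\bar u+\tau w$. Then $w$ is a unit vector orthogonal to $\bar u$. So $Y:=B\bar u$ and $Z:=Bw$ are independent Gaussian vectors, and $Z$ is standard. With $\Gamma^Y(t):=\Gamma(Y+\tau t)$, we have $f(x,y)=\Gamma^Y(Z)$. Define

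$$
\psi(x,y):=(Q\Gamma^Y)(Z)
$$

at regular inputs, and $\psi:=0$ elsewhere. Then $|\psi|\le4^m$.

*Step 3: the geometry of a rectangle.* Take the rectangle of Lemma 3.2 and suppose that $\Delta\le\Delta_0$, a sufficiently small constant. Let $\bar u,\tau,w,v$ refer to the corner $(x_1,y_1)$. Let $V$ be the span of the seven vectors other than $v$, and let $\Pi$ be the orthogonal projection onto $V$.

The Gram matrix of these seven vectors has its eigenvalues bounded away from zero, and their inner products with $v$ are at most $\Delta$ in absolute value. Hence $|\Pi v|\le C\Delta$.

Let $v^\perp$ be the component of $v$ orthogonal to $p(x_1)+q(y_1)$. As the latter vector lies in $V$,

$$
|\Pi v^\perp|\le|\Pi v|\le C\Delta,\qquad|v^\perp|^2\ge|v|^2-|\Pi v|^2\ge\delta_2/2 .
$$

Moreover, $u-\bar u=v^\perp\sqrt{W_1}/|h_1|$ and $|h_1|\le\sqrt{W_1}$. So the corner is regular, $w=v^\perp/|v^\perp|$, and

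$$
\eta:=|\Pi w|\le C\Delta<1. \tag{5}
$$

In particular, by Lemma 3.2, a random input is irregular with probability at most $Ce^{-cd}$.

*Step 4: $\psi$ is close to $f$.* At a regular input, conditioning on $Y$ and using (4) gives

$$
E_B(f-\psi)^2\le(em)^s\,E_Y\,S_{\Gamma^Y}(e^{-s/m})=(em)^s\,S_\Gamma\big(1-\tau^2(1-e^{-s/m})\big).
$$

The equality holds because $|\bar u|^2+\tau^2=1$. Since $S_\Gamma$ is nondecreasing on $[0,1]$ and $1-e^{-s/m}\ge s/(2m)$, we obtain, with $c_1:=\delta_2/4$,

$$
E\|f-\psi\|^2\le(em)^sS_\Gamma(1-c_1s/m)+Ce^{-cd}. \tag{6}
$$

*Step 5: $\|\psi\|_\square$ is small.* Keep the setting of Step 3 and put $\psi_{ij}:=\psi(x_i,y_j)$. At each of the three other corners, both $u$ and $p+q$ lie in $V$. So $\psi_{12},\psi_{21},\psi_{22}$ are functions of $B\Pi$. The vector $Y=B\bar u$ of the first corner is also a function of $B\Pi$.

If $\eta>0$, write

$$
Z=\eta Z'+\sqrt{1-\eta^2}\,Z'',\qquad Z':=B\Pi w/\eta .
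$$

Here $Z''$ is standard Gaussian and independent of $B\Pi$. Hence

$$
E(\psi_{11}\mid B\Pi)=(U_\eta Q\Gamma^Y)(Z').
$$

The standard Gaussian vector $Z'$ is independent of $Y$, because $\Pi w\cdot\bar u=w\cdot\bar u=0$. The function $Q\Gamma^Y$ has $L_2$-norm at most one and no components of degree below $m$. So the conditional expectation has $L_2$-norm at most $\eta^m$. If $\eta=0$, it vanishes. By (5),

$$
|E_B\,\psi_{11}\psi_{12}\psi_{21}\psi_{22}|\le4^{3m}(C\Delta)^m .
$$

If $\Delta>\Delta_0$, the left-hand side is at most $4^{4m}$. In all cases it is thus at most $(C\min\{\Delta,1\})^m$. Integrating the tail bound of Lemma 3.2 gives

$$
E\|\psi\|_\square^4\le(C_1m/d)^{m/2}. \tag{7}
$$

Finally, (1) and (2) imply $\operatorname{cor}(f,\mathcal T_r)^2\le\|f-\psi\|^2+2\sqrt r\,\|\psi\|_\square$. Take expectations and use (6), (7) and Jensen's inequality. □

## 4. Approximation by shallow signum perceptron networks

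We now show that the noise-stable part of a deep signum network can indeed be captured, and already by the narrow class $\mathcal N_n$.

**Theorem 4.1.** *Let $\sigma=\operatorname{sgn}$. There is $C_2\ge1$ such that for all integers $1\le j\le d$ and $n\ge d^{C_2j}$,*

$$
1-E\|f-\mathcal N_n\|^2\ge S_0+\dots+S_j-C/d .
$$

**Proof.** Write $f=g(h_1)$, where $g(h):=\Gamma(A_2h/\sqrt{W_1})$ is a Boolean function independent of $A_1$. Let $g=\sum_T\hat g(T)\chi_T$ be its expansion in the monomials $\chi_T(h):=\prod_{i\in T}h^{(i)}$, where $h^{(i)}$ are the coordinates of $h$. We have

$$
E\,g(h)g(h')=\sum_iS_i\,(h\cdot h'/W_1)^i .
$$

Expanding the $i$-th power shows that it is a convex combination of the products $\chi_T(h)\chi_T(h')$ with $|T|\le i$. Therefore

$$
E\sum_{|T|\le j}\hat g(T)^2\ge S_0+\dots+S_j. \tag{8}
$$

Let $P(t)$ be the Fejér mean of order $d^8$ of the periodic function $\operatorname{sgn}\sin(t/d^2)$. It is odd, and both $P$ and its Fourier coefficients are bounded by one. The Fejér kernel of order $K$ has mass $O(1/(K\delta))$ outside $[-\delta,\delta]$. So $|P(t)-\operatorname{sgn}t|\le Cd^{-2}$ for $d^{-4}\le|t|\le d^2$. Consequently, a centered Gaussian variable $t$ with standard deviation in $[1,d]$ satisfies

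$$
E(P(t)-\operatorname{sgn}t)^2\le Cd^{-4}. \tag{9}
$$

With $t_i:=(A_1z)_i$, define

$$
F_0(z):=\sum_{|T|\le j}\hat g(T)\prod_{i\in T}P(t_i).
$$

Then $f-F_0=\sum_T\hat g(T)D_T$, where

$$
D_T:=\prod_{i\in T}\operatorname{sgn}t_i-\mathbf 1_{|T|\le j}\prod_{i\in T}P(t_i).
$$

Fix $z\ne0$ and $g$. The $t_i$ are independent and symmetric, and $D_T$ is odd in each $t_i$ with $i\in T$. So the $D_T$ are orthogonal as functions of $A_1$. If $1\le|z|\le d$ and $|T|\le j$, then (9) gives $ED_T^2\le Cj^2d^{-4}$. The remaining inputs have probability at most $e^{-cd}$, and always $|D_T|\le2$. With (8), this yields

$$
E\|f-F_0\|^2\le1-(S_0+\dots+S_j)+Cd^{-2}. \tag{10}
$$

It remains to replace $F_0$ by a perceptron network. We may assume that all entries of $A_1$ lie in $[-d,d]$. The opposite event has probability at most $1/d$, and on it we use the zero function.

Multiplying out shows that $F_0$ is a sum of at most $J:=(W_1+1)^j(2d^8+1)^j$ waves $\gamma\cos(b\cdot z+\phi)$. Here $|\gamma|\le1$ and the entries of $b$ are bounded by $d^8$. Put $M:=d^{10}J$ and treat each wave in two steps.

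First, round $b$ to $v/M$ with $v\in\mathbb Z^d$. This changes the wave by at most $\sqrt d/M$ in norm.

Second, replace the cosine by a step function of $t=v\cdot z/M$ that has steps of length $1/M$ on $[-M,M]$ and is extended by constants outside. Since $\|t\|\le d^9$, Chebyshev's inequality bounds this change by $Cd^9/M$.

Each step function is a combination of at most $2M^2+2$ signum perceptrons, one of them constant. Their output weights are at most $1$ and their integer input weights at most $2d^8M$ in absolute value. As $M=d^{O(j)}$, we obtain an element of $\mathcal N_n$ within $C/d$ of $F_0$, provided that $C_2$ is large enough. The claim follows from (10) and (2). □

## 5. Estimates of noise stability of deep perceptron networks

Both preceding theorems are expressed in terms of $S$. To estimate it, we write a correlation as $\rho=1-e^{-t}$. In the variable $t$, a signum layer acts as a contraction. Define $\omega$ on $(-\ln2,\infty)$ by $\kappa(1-e^{-t})=1-e^{-\omega(t)}$. Let $\omega_L$ be its $L$-th iterate, and put

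$$
\Phi_L(t):=\kappa_L(1-e^{-t})=1-e^{-\omega_L(t)},\qquad\beta:=\log_2(\pi/2)=0.651\ldots
$$

**Proposition 5.1.**

*(i) The function $\omega$ is increasing and concave, with $\omega(0)=0$, $\omega'(0)=2/\pi$ and $\omega'\le3/4$ on $[-1/10,\infty)$.*

*(ii) For $t,t'>0$, the ratio $\Phi_L(t')/\Phi_L(t)$ lies between $1$ and $t'/t$.*

*(iii) For $t\ge1$ and $\lambda:=2^{-L}t$,*

$$
\frac8{\pi^2}e^{-\lambda}\le1-\Phi_L(t)\le e^{-\lambda},\qquad\frac13\min\{1,\lambda^\beta\}\le\Phi_L(t)\le2\lambda^\beta .
$$

**Proof.** (i) We have $e^{-\omega(t)}=4\alpha/\pi$, where $\sin\alpha=e^{-t/2}/\sqrt2$ and $0<\alpha<\pi/2$. So $\omega'(t)=\tan\alpha/(2\alpha)$, which is positive and decreasing in $t$. It equals $2/\pi$ at $t=0$ and is below $0.67$ at $t=-1/10$.

(ii) By (i), $\Phi_L$ is increasing and concave on $[0,\infty)$, and it vanishes at zero.

(iii) For $\alpha\le\pi/4$ we have $\sin\alpha\le\alpha\le(\pi/\sqrt8)\sin\alpha$. Hence $t/2\le\omega(t)\le t/2+\ln(\pi/\sqrt8)$ for $t\ge0$. Iterating gives

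$$
\lambda\le\omega_L(t)\le\lambda+\ln(\pi^2/8).
$$

This proves the first pair of inequalities, and also the second pair when $\lambda\ge1$.

If $\lambda<1$, let $j:=\lceil\log_2t\rceil\le L$. Then $1/2\le\omega_j(t)\le1.22$. Since $\kappa(\rho)\ge2\rho/\pi$ and $\omega(t)\le2t/\pi$ for nonnegative arguments,

$$
(1-e^{-1/2})(2/\pi)^{L-j}\le\Phi_L(t)\le1.22\,(2/\pi)^{L-j}.
$$

Finally, $(2/\pi)^{L-j}=2^{\beta(j-L)}$ lies between $\lambda^\beta$ and $(\pi/2)\lambda^\beta$. □

The contraction prevents the fluctuations caused by finite width from accumulating with depth.

**Theorem 5.2.** *Let $\sigma=\operatorname{sgn}$ and $0\le t\le\frac32\ln d$. Then*

$$
|S(1-e^{-t})-\Phi_L(t)|\le Cd^{-1/10}.
$$

**Proof.** Feed two unit vectors with inner product $1-e^{-t}$ into the second layer. The expected product of the two network outputs is $S(1-e^{-t})$. Put $t_1:=t$. For $2\le l\le L$, let $1-e^{-t_l}$ be the cosine of the angle between the two outputs of layer $l$. Thus a fraction $e^{-t_l}/2$ of the units of that layer separate the two signals.

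Given the earlier layers, the units of layer $l+1$ separate the signals independently. By Sheppard's formula, each does so with probability $e^{-\omega(t_l)}/2$.

Let $\varepsilon:=d^{-1/10}$ and suppose that $|t_l-\omega_{l-1}(t)|\le4\varepsilon$, as is true for $l=1$. By Proposition 5.1(i), $|\omega(t_l)-\omega_l(t)|\le3\varepsilon$. In particular, $\omega(t_l)\le\frac34\ln d+1$. For $l<L$, the expected number of separating units in layer $l+1$ is therefore at least $cd^{1/4}$.

By the Chernoff bound, $|t_{l+1}-\omega(t_l)|\le\varepsilon$ except with probability $2\exp(-cd^{1/20})$. In that case $|t_{l+1}-\omega_l(t)|\le4\varepsilon$, and the induction continues.

Since $L\le d^a$, we get $|\omega(t_L)-\omega_L(t)|\le3\varepsilon$ with probability at least $1-1/d$. The conditional expectation of the product of the outputs is $1-e^{-\omega(t_L)}$, and the claim follows. □

For a Lipschitz sigmoid, let $\nu:=1-\|\sigma_1\|^2/\|\sigma\|^2>0$ be the nonlinear share of its Gaussian variance.

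**Proposition 5.3.** *Let $\sigma$ be a Lipschitz sigmoid and $0\le\rho\le1-d^{-1/10}$. Then*

$$
S(\rho)\le\frac{(1+\nu)^{1-L}}{1-\rho}+Cd^{-1/5}.
$$

**Proof.** Put $\kappa_\sigma:=S_\sigma/\|\sigma\|^2$ and $R(t):=|t|/(1-|t|)$. The Hermite expansion gives $|\kappa_\sigma(t)|\le|t|(1-\nu+\nu|t|)$. Hence

$$
R(\kappa_\sigma(t))\le R(t)\,\frac{1-\nu+\nu|t|}{1+\nu|t|}\le\frac{R(t)}{1+\nu}.
$$

Follow two signals as in the previous proof, with cosines $\rho_1=\rho,\rho_2,\dots,\rho_L$. Apply Hoeffding's bound to their inner product and squared norms in each layer. With probability at least $1-1/d$, we have $|\rho_{l+1}-\kappa_\sigma(\rho_l)|\le d^{-2/5}$ for all $l<L$.

Since $|R'|=(1+R)^2$, the condition $R(\rho_l)\le d^{1/10}$ then implies

$$
R(\rho_{l+1})\le R(\rho_l)/(1+\nu)+Cd^{-1/5}.
$$

The condition holds for $l=1$ and is preserved by this inequality. Iterate it and use $S(\rho)=E\kappa(\rho_L)\le E|\rho_L|$. □

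## 6. Estimates of errors in approximation of deep networks by shallow ones

Throughout this section, $k:=\ln n/\ln d$, so that $n=d^k$.

We first choose the parameter $m$ in Theorem 3.3. Let $k\ge3$ and $n\le e^{c_0d}$, and put $m:=\lceil C_3k\ln k\rceil$. Take $C_3$ so large that $m\ge40k(1+\ln(C_1m))$. Since $m\le C_3\ln n+1$, we can then take $c_0$ so small that $C_1m\le d/e$ and $2n^6\le2^{\lfloor d/2\rfloor}$. With these choices,

$$
\ln d\le\big(1+\ln(C_1m)\big)\ln\frac d{C_1m},
$$

and hence $(C_1m/d)^{m/8}\le n^{-5}$. Theorem 3.3 with $r=n^8$ gives

$$
E\operatorname{cor}(f,\mathcal T_{n^8})^2\le(em)^sS(1-c_1s/m)+C/d\qquad(0<s\le1). \tag{11}
$$

We can now prove the main result.

**Theorem 6.1.** *Let $f$ be computed by a random deep signum network with $L$ hidden layers. There are constants $C_0,c_0$ with the following property, in both the Gaussian and the Boolean case. For $d^{C_0}\le n\le e^{c_0d}$ and every set $\mathcal M$ with $\mathcal N_n\subset\mathcal M\subset\mathcal R_n$,*

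$$
1-E\|f-\mathcal M\|^2=\Big(1+O\Big(\frac{\ln\ln k}{\ln k}\Big)\Big)\,\kappa_L\Big(1-\frac1k\Big)+O(d^{-1/10}).
$$

**Proof.** Take $C_0\ge\max\{a,16\}$, and note that $\kappa_L(1-1/k)=\Phi_L(\ln k)$.

*Lower bound on the error.* In the Gaussian case, let $z,z'$ be $(1-1/K)$-correlated inputs. Since $f$ is binary-valued and $1-(1-1/K)^i\ge1/2$ for $i>K$,

$$
\|f_{>K}\|^2\le4\Pr\big(f(z)\ne f(z')\big). \tag{12}
$$

The two values can differ only if some unit of the first layer separates $z$ from $z'$. By Sheppard's formula, this has probability at most $W_1/\sqrt K$. As $W_1\le n$, we get $\|f_{>n^6}\|\le2/n$. In both cases, Proposition 3.1 therefore gives

$$
1-\|f-\mathcal R_n\|^2\le\operatorname{cor}(f,\mathcal T_{n^8})^2+4/n .
$$

Apply (11) with $s:=1/\ln^2(em)$. Then $(em)^s=1+O(1/\ln k)$. Moreover, $c_1s/m=e^{-t}$ with $t=\ln k+O(\ln\ln k)$, and $0\le t\le\frac32\ln d$. By Theorem 5.2 and Proposition 5.1(ii),

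$$
S(1-e^{-t})\le\Big(1+C\,\frac{\ln\ln k}{\ln k}\Big)\Phi_L(\ln k)+Cd^{-1/10}.
$$

This proves one of the two inequalities.

*Upper bound on the error.* Let $j:=\lfloor k/C_2\rfloor$, and put

$$
t:=\ln\frac j{2\ln j},\qquad\rho:=1-e^{-t}.
$$

For large $C_0$ we have $t\ge\ln2$ and $t=\ln k-O(\ln\ln k)$. Also $\rho^{j/2}\le1/j$ and $\sqrt\rho\le1-e^{-t}/2$. Since $\rho^i\le\rho^{j/2}\rho^{i/2}$ for $i>j$, Theorem 5.2 gives

$$
\sum_{i\le j}S_i\ge S(\rho)-\frac{S(\sqrt\rho)}j\ge\Phi_L(t)-\frac{\Phi_L(t+\ln2)}j-Cd^{-1/10}.
$$

By Proposition 5.1(ii), the right-hand side is at least

$$
\Big(1-\frac2j\Big)\frac t{\ln k}\,\Phi_L(\ln k)-Cd^{-1/10}.
$$

Theorem 4.1 completes the proof. □

By Proposition 5.1(iii), the outcome is governed by the single quantity $\lambda=2^{-L}\ln k$. For $\lambda\le1$, the main term of Theorem 6.1 is of order

$$
\Big(\frac2\pi\Big)^L\Big(\ln\frac{\ln n}{\ln d}\Big)^{\beta}.
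$$

So passing from polynomially to exponentially many shallow units increases the main term by a factor of only $O((\ln d)^\beta)$. Markov's inequality turns the formula into statements about most networks.

**Corollary 6.2.** *For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ such that the following hold under the assumptions of Theorem 6.1, for all sufficiently large $d$:*

*(i) if $n\le d^{\exp(c_\varepsilon2^L)}$, then $\Pr\big(\|f-\mathcal R_n\|^2\ge1-\varepsilon\big)\ge1-\varepsilon$;*

*(ii) if $n\ge d^{\exp(C_\varepsilon2^L)}$, then $\Pr\big(\|f-\mathcal N_n\|^2\le\varepsilon\big)\ge1-\varepsilon$.*

**Proof.** In case (i), $\lambda\le c_\varepsilon$. So the nonnegative variable $1-\|f-\mathcal R_n\|^2$ has mean at most $Cc_\varepsilon^\beta+Cd^{-1/10}$.

In case (ii), $\ln k\ge\lambda\ge C_\varepsilon$. So $\|f-\mathcal N_n\|^2$ has mean at most $e^{-C_\varepsilon}+C\ln\ln k/\ln k+Cd^{-1/10}$.

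For suitable constants, both means are at most $\varepsilon^2$, and Markov's inequality applies. □

**Corollary 6.3.** *Consider random deep signum networks with $L=L(d)$ hidden layers as $d\to\infty$.*

*(i) If $L$ is bounded, then for every $\varepsilon>0$, polynomially many signum perceptrons achieve squared error at most $\varepsilon$ with probability at least $1-\varepsilon$.*

*(ii) If $L\to\infty$, however slowly, then $\|f-\mathcal R_n\|\to1$ in probability for every polynomially bounded $n=n(d)$.*

*(iii) If $L-\log_2\ln d\to\infty$, then $\|f-\mathcal R_n\|\to1$ in probability for $n=\lfloor e^{c_0d}\rfloor$.*

**Proof.** Part (i) follows from Corollary 6.2(ii). In (ii), we may enlarge $n$ to $d^k$ with a fixed integer $k\ge C_0$. In (iii), $k\le d$. In both cases $\lambda\to0$, so Corollary 6.2(i) applies for every $\varepsilon$. □

Table 1 summarizes these estimates.

**Table 1.** Number of shallow units needed to approximate most deep signum networks within a fixed squared error in $(0,1)$.

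| Number $L$ of hidden layers | Number of shallow units |
|---|---|
| bounded | polynomial in $d$ |
| $L\to\infty$ | larger than any polynomial in $d$ |
| $L\to\infty$ and $\log_2\ln d-L\to\infty$ | $d^{\exp(\Theta(2^L))}$ |
| $L-\log_2\ln d\to\infty$ | at least $e^{c_0d}$ |

On the Boolean cube, the last bound is a fixed power of the size of the domain. It holds for functions computed by only $O(d\ln\ln d)$ perceptrons. Since the lower bounds were derived from (11), they also apply to $\mathcal T_n$. This class includes Gaussian radial-basis networks with $n$ units and arbitrary centers, widths and output weights.

The failure of shallow approximation does not depend on the discontinuity of the signum function.

**Theorem 6.4.** *Let $\sigma$ be a Lipschitz sigmoid, $k\ge3$ and $k+L\le d^{1/12}$. In both the Gaussian and the Boolean case,*

$$
1-E\|f-\mathcal R_n\|^2\le C\,\frac{(k+L)\ln^2(k+L)}{(1+\nu)^L}+Cd^{-1/5}.
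$$

**Proof.** Enlarge $n$ to $n':=nd^L$, which replaces $k$ by $k':=k+L$. Apply (11) to $n'$ with $s:=1/\ln(em)$. Then $(em)^s=e$ and

$$
m/(c_1s)\le Ck'\ln^2k'\le d^{1/10}.
$$

So Proposition 5.3 bounds $E\operatorname{cor}(f,\mathcal T_{(n')^8})^2$ by the asserted expression. By Proposition 3.1, it remains to show that $E\|f_{>K}\|\le C/d$ in the Gaussian case, where $K:=(n')^6$.

Let $u_l,u_l'$ be the normalized outputs of layer $l$ at $(1-1/K)$-correlated inputs. We have $|u_l-u_l'|\le2|h_l-h_l'|/|h_l|$. For $l=0$, this gives $E|u_0-u_0'|\le C/\sqrt K$.

For $l\ge1$, condition on the earlier layers. The Lipschitz property gives

$$
E|h_l-h_l'|\le C\sqrt{W_l}\,|u_{l-1}-u_{l-1}'|.
$$

By Hoeffding's bound, $|h_l|\ge c\sqrt{W_l}$ except with probability $e^{-cd}$. Let $G_l$ be the event that this norm bound holds in the first $l$ layers. By induction,

$$
E\big(|u_l-u_l'|\,\mathbf 1_{G_l}\big)\le C^{l+1}/\sqrt K .
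$$

The output unit separates the signals with probability at most $|u_L-u_L'|$. So (12) yields

$$
E\|f_{>K}\|^2\le4C^{L+1}/\sqrt K+4Le^{-cd}\le Cd^{-2}. \qquad\square
$$

Within this range, polynomially many shallow units again fail as soon as $L\to\infty$. The number of units needed is at least doubly exponential in $L$.

## 7. Discussion

Eldan and Shamir (2016) separated one hidden layer from two with no restriction on the weights, using a specially designed function and measure. Daniely (2017) and Safran, Reichman, and Valiant (2024) obtained separations on compact domains under exponential bounds on the weights. On finite domains, Kůrková (2018) constructed functions that require many perceptrons or large output weights. Tomar (2026) proved exponential lower bounds for exact representation of the inner product by linear combinations of unrestricted threshold gates. All these results concern particular functions.

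The closest earlier statement about most networks is due to Cohen, Sharir, and Shashua (2016). For deep arithmetic circuits, they showed that almost all weights give functions that small shallow circuits cannot compute or approximate arbitrarily well. Their genericity argument does not bound the error at a fixed accuracy. Corollary 6.3(i) shows that, at a fixed accuracy, bounded depth does not suffice for signum networks.

Random deep networks have also been studied for other purposes. Poole, Lahiri, Raghu, Sohl-Dickstein, and Ganguli (2016) found, by a mean-field analysis, that they can stretch curves exponentially with depth. Das, Gollapudi, Kumar, and Panigrahy (2019) proved that deep random signum networks are hard to learn by statistical queries. Jonasson, Steif, and Zetterqvist (2023) studied their noise sensitivity. Noise sensitivity alone does not exclude shallow approximation, since a single plane wave of high frequency is noise sensitive. In the opposite direction, Daniely, Srebro, and Vardi (2023) approximated random networks of constant depth with Lipschitz activations by polynomials of low degree. Theorem 4.1 is in the spirit of their result.

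Several ingredients of our proofs are known. Rank has been used against shallow networks by Forster et al. (2001) and by Cohen et al. (2016). Witnesses with no components of low degree underlie the pattern matrix method of Sherstov (2011). Iterated correlation maps appear in Cho and Saul (2009) and Poole et al. (2016), and the finite-width chain of Section 5 appears in Das et al. (2019) and Jonasson et al. (2023). The main new ingredient is Theorem 3.3, by which two random layers convert noise sensitivity into high approximate rank.

The results have limitations. We interpret "most" by Gaussian weights without biases, and trained networks may behave differently. On the Boolean cube, we do not cover perceptron networks that are unrestricted in both layers at once. Finally, unlike Kůrková and Sanguineti (2017), we treat only shallow networks with a linear output. The formula cannot carry over unchanged to threshold outputs, since for $L=1$ the target is itself such a network. We have not determined whether Corollary 6.3(ii) holds for threshold outputs.

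## 8. Conclusions

We determined the asymptotic error of the best shallow approximation of a random deep signum perceptron network. The formula covers all depths within a polynomial budget of units, and shallow sizes from polynomial to exponential in the input dimension. For Gaussian inputs, arbitrary activation functions and unbounded weights give no asymptotic improvement over signum perceptrons.

In this setting, the conjecture of Bengio and LeCun is false for bounded depth and true whenever the depth tends to infinity. The cost of removing the depth is a triple exponential in the number of layers, and it becomes exponential in the dimension after about $\log_2\ln d$ layers.
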